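# The price of selecting blocks locally: Spectral-norm rates for block-selection models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression models with grouped covariates and grouped responses can be fitted by selecting the non-zero coefficient blocks and then estimating them. We determine what the selection step costs in spectral norm. Let the design be orthonormal and the noise white Gaussian with known variance $\sigma^2$. Let the coefficient matrix have $K\times K$ blocks of size $p\times p$, with at most $d$ non-zero blocks in each block row and column, where $p\ge d\log K$, $d^9\le K^{1-\epsilon}$ and $K$ is large. We show that the minimax squared error is of order $dp\sigma^2/n$. Now require that a selector select nothing from pure noise with probability at least one half, and that every non-empty selection be triggered by at most $m$ blocks. The best error is then of order $d^2p\sigma^2/(n\sqrt{\min(m,d)})$ for all $m\le K^{1-\epsilon}/d^8$. Thus the exponent of $d$ can be lowered from $2$ to $3/2$, and no further in this range. The same lower bound holds for the risk of estimators that are sums of functions of $m$ blocks. We obtain the rates for all block dimensions. Under a sparse eigenvalue condition, the upper bounds with exponents $1$ and $3/2$ extend to designs with more covariates than observations.

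## 1 Introduction

When both covariates and responses come in groups, the coefficient matrix of a linear model splits into blocks, and often few blocks are non-zero. Liang and Yang (2024) proposed the non-zero block selector (NBS) for this situation. It thresholds one ratio of sums of squares per block, after which a lasso is fitted on the selected blocks. They emphasize its low computational cost and state that the resulting estimator has the optimal $\ell_2$ error rate. Their argument concerns the Frobenius norm.

The squared Frobenius norm is a sum over blocks, so it does not register how errors in different blocks combine. The spectral norm does. The following two examples show why this matters.

**Example 1. Portfolios across markets.** Suppose that the response groups are asset returns in different markets. A portfolio is a unit vector $v$, and its exposure to the covariates is $Bv$, where $B$ is the coefficient matrix. The largest error in estimated exposure over all portfolios is the spectral norm of $\hat B-B$.

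**Example 2. Weak links between pathways.** Suppose that each gene pathway acts through one linear combination of its genes, and each group of traits responds along one direction. The non-zero blocks then have rank one and share their singular vectors. Every link may be too weak to detect while the links together form a strong effect.

We study the model
$$
(Y_1,\dots,Y_J)=(X_1,\dots,X_K)
\begin{pmatrix}B_{11}&\cdots&B_{1J}\\ \vdots&&\vdots\\ B_{K1}&\cdots&B_{KJ}\end{pmatrix}
+(E_1,\dots,E_J),\tag{1}
$$
with $n$ observations and blocks of size $p\times q$. Each group, on either side, takes part in at most $d$ non-zero blocks. We ask how much blockwise selection loses in spectral norm, and how much of the loss can be recovered by examining several blocks together.

### 1.1 Related work

Other methods for (1) include the multivariate sparse group lasso (Li, Nan and Zhu, 2015) and sequential canonical correlation search (Luo and Chen, 2020). For group sparsity, Lounici et al. (2011) gave minimax bounds for prediction and mixed-norm losses, and Butucea et al. (2023) gave conditions for exact selection. These criteria do not capture the alignment in Example 2.

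The closest results concern scalar blocks, $p=q=1$. Cai and Zhou (2012) showed that entrywise thresholding is minimax in spectral norm for sparse covariance matrices. Cai and Wu (2020) studied Gaussian mean matrices with sparse rows and columns. They found a computational barrier for detection and noted that estimation has none. Our random pattern adapts their least favorable prior, a sparse random graph placed inside a random submatrix.

For a signal confined to one small submatrix, Ma and Wu (2015) established computational barriers, including for Schatten-norm estimation. Ding et al. (2024) described a trade-off between search size and signal strength in sparse principal component analysis. In those problems, searching over sets as large as the small support removes the gap. In our problem a gap remains for searches far larger than $d$ or $d^2$.

The cause is that small subgraphs of a sparse random graph resemble forests. This geometry also underlies the gap for local algorithms on known random regular graphs (El Alaoui and Montanari, 2021), and an example of Chen and Li (2026a) for planted subgraphs. Low-rank estimation with a given inhomogeneous noise profile is studied by De and Kunisky (2025). Here the graph is hidden and each edge carries a matrix. We use the coordinate-degree method of Hopkins (2018) and Kunisky (2024), and a minimal-subgraph argument in the spirit of Rossman (2008).

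### 1.2 Contributions and organization of the paper

All our results assume white Gaussian noise of known variance. The lower bounds also assume an orthonormal design and many groups relative to $d$ and $m$ (Assumptions 2 and 3). The losses we find are therefore not caused by correlation between groups.

First, we find the minimax spectral-norm rate and a selector that attains it after a least squares refit. The main tool is a bound on the least squares noise that is uniform over all patterns and has no logarithmic factor in its leading term.

Second, we find the best rate for *$m$-local* selectors, whose non-empty selections are triggered by at most $m$ blocks, subject to a false alarm probability of at most $1/2$ under pure noise. A linear program attains this rate. For $p=q\ge d\log(KJ)$ the results are as follows. The false alarm restriction applies to the first four rows.

| Procedure | Best squared error, in units of $\sigma^2/n$ |
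|---|---|
| Selection from blockwise sums of squares, as in the NBS | at least of order $d^2p\sqrt{\log(KJ)}$ |
| $1$-local selection | $d^2p$ |
| $m$-local selection, $m\le d$ | $d^2p/\sqrt m$ |
| $m$-local selection, $d\le m\le \min(K,J)^{1-\epsilon}/d^8$ | $d^{3/2}p$ |
| Unrestricted | $dp$ |

To our knowledge these rates, and in particular the plateau at $d^{3/2}p$, are new. The gap between the last two rows requires large groups on both sides. It disappears if only the covariates or only the responses are grouped.

Third, we prove a lower bound without any false alarm restriction for estimators of low coordinate degree. It covers every method that fits the response groups separately.

Section 2 gives the model and the minimax rate. Section 3 constructs two selectors that search over small sets, and Section 4 presents the lower bounds for local methods. Section 5 concludes. All proofs are in the Appendix.

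## 2 Model and minimax rate

In this section we set up the problem and find the best error achievable by any method. We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and
$$L=\log(KJ),\qquad H=\min(K,J).$$
Throughout, $K,J\ge2$ and $1\le d\le H$. The letter $C$ denotes absolute constants. The letter $c$ denotes positive constants that depend only on the number $\epsilon$ in Assumption 3.

### 2.1 Block-sparse model

In (1), $X$ is deterministic and $E$ has independent $N(0,\sigma^2)$ entries, with $\sigma$ known. A *pattern* is a set $\Gamma\subset[K]\times[J]$, which we view as a bipartite graph. Let $\mathcal G_d$ be the set of patterns of maximum degree at most $d$. Let $\mathcal B_d$ be the set of matrices whose non-zero blocks form a pattern in $\mathcal G_d$. Nothing is assumed about the entries of the non-zero blocks.

For $S\subset[K]$, let $X_S$ collect the groups in $S$, and let $P_S$ be the projection onto their span. Each result states which of the following assumptions it uses.

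**Assumption 1 (Sparse eigenvalues).** For some known $\kappa>0$, $X_S^{\mathsf T}X_S\succeq n\kappa I$ whenever $|S|\le3d$.

**Assumption 2 (Orthonormal design).** $X^{\mathsf T}X=nI$.

**Assumption 3 (Many groups).** For a fixed $\epsilon\in(0,1/2]$ and an integer $m\ge1$,
$$H\ge(KJ)^\epsilon,\qquad md^8\le H^{1-\epsilon},$$
and $H$ exceeds a constant that depends only on $\epsilon$.

Assumption 1 allows $K$ and $J$ to be much larger than $n$. Assumption 2 implies it with $\kappa=1$. Assumption 3 is used only for lower bounds and does not restrict $p$ or $q$.

Our rates are
$$
\psi_*=d(p+q)+d^2L,\qquad \psi_m=d(p+q)+d^2\phi_m,
$$
where
$$
\phi_m=\sqrt{\big(\min(p,q)+L\big)\Big(\frac{\max(p,q)}{\min(m,d)}+L\Big)}.
$$

### 2.2 A global selector

Let $\hat B^\Gamma$ be the least squares estimator among matrices supported on $\Gamma$. The next result shows that choosing the pattern from the data adds little noise.

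**Proposition 1.** *Under Assumption 1, with probability at least $1-1/(KJ)$,*
$$
\max_{\Gamma\in\mathcal G_{3d}}\|\hat B^\Gamma-\mathbb E\hat B^\Gamma\|\le\tau:=\frac{\sigma}{\sqrt{n\kappa}}\Big(\sqrt{3dp}+\sqrt{3dq}+18d\sqrt L\Big).
$$

Call $\Gamma\in\mathcal G_d$ *stable* if $\|\hat B^{\Gamma\cup\Gamma'}-\hat B^\Gamma\|\le2\tau$ for every $\Gamma'\in\mathcal G_d$. The *global selector* $\hat\Gamma$ returns a stable pattern of smallest size. If there is none, it returns all blocks.

**Theorem 2.** *(i) Under Assumption 1, for every $B\in\mathcal B_d$, the global selector satisfies*
$$\|\hat B^{\hat\Gamma}-B\|^2\le \frac{C\sigma^2\psi_*}{n\kappa}$$
*with probability at least $1-1/(KJ)$.*

*(ii) Under Assumptions 2 and 3 with $m=1$, every estimator $\hat B$ satisfies*
$$\sup_{B\in\mathcal B_d}\mathbb P_B\big(\|\hat B-B\|^2\ge c\sigma^2\psi_*/n\big)\ge1/3.$$

**Remark 1.** The proof shows that the term $d(p+q)$ is unavoidable even when the pattern is known. Hence, when $p+q\ge dL$, not knowing the pattern costs only a constant factor.

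## 3 Selection by small sets under two kinds of designs

The global selector searches over all patterns. In this section we construct selectors that search only over small sets, first for orthonormal designs and then for high-dimensional ones.

### 3.1 Star selector under an orthonormal design

Under Assumption 2,
$$
Z:=\frac{X^{\mathsf T}Y}{\sigma\sqrt n}=\Theta+W,\qquad \Theta=\frac{\sqrt n}{\sigma}B,\tag{2}
$$
where $W$ has independent standard normal entries. The residual of the full regression is independent of $Z$, and its law does not involve $B$. We write $\omega$ for this residual together with any external randomization. The subscript $0$ on $\mathbb P$ and $\mathbb E$ refers to $B=0$.

A selector $\hat\Gamma$ is **$m$-local** if
$$\{\hat\Gamma\ne\emptyset\}=\bigcup_{T\subset[K]\times[J],\ |T|\le m}\mathcal A_T,$$
where each event $\mathcal A_T$ is determined by $\omega$ and the blocks $Z_{kj}$, $(k,j)\in T$. It has **level** $\alpha$ if $\mathbb P_0(\hat\Gamma\ne\emptyset)\le\alpha$.

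This definition constrains only the decision to select something. Once triggered, the selector may use all the data in any way. Blockwise thresholding with a fixed threshold is $1$-local. A search over all models with at most $m$ blocks, using the likelihood and any deterministic penalty, is $m$-local.

To construct our selector, assume $p\le q$, transposing (2) if necessary. Put $\mu=\min(m,d)$. A *star* is a set $T$ of $t$ blocks in one block column, where $1\le t\le\mu$. Stacking these blocks gives a $tp\times q$ matrix $Z_T$. The star is *significant* if
$$\|Z_T\|>\sqrt{tp}+\sqrt q+3\sqrt{tL}.$$
A star $S$ is *heavy* if all its subsets of size $\lceil|S|/2\rceil$ are significant.

**Algorithm 1 (Star selector).**

1. If there is no heavy star, return $\hat\Gamma=\emptyset$.
2. Find $y\in[0,1]^{K\times J}$ with all row and column sums at most $d$, such that $\sum_{(k,j)\in S}y_{kj}\ge|S|/2$ for every heavy star $S$.
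3. Return $\hat\Gamma=\{(k,j):y_{kj}\ge1/2\}$. If Step 2 is infeasible, return all blocks.

**Theorem 3.** *Under Assumption 2, the star selector is $m$-local, has level $1/(KJ)$, and runs in time polynomial in $n,p,q$ and $(KJ)^\mu$. For every $B\in\mathcal B_d$, with probability at least $1-2/(KJ)$,*
$$\|\hat B^{\hat\Gamma}-B\|^2\le C\sigma^2\psi_m/n.$$

**Remark 2.** A significant star does not reveal which of its blocks are non-zero, so we cannot simply select all significant stars. The linear program keeps the degrees small, which makes false selections harmless by Proposition 1.

### 3.2 Subset selector under high-dimensional settings

For a general design, call $S\subset[K]$ with $|S|\le d$ *acceptable* for response group $j$ if
$$
\|(P_{S\cup T}-P_S)Y_j\|\le\sigma\big(\sqrt{|T|p}+\sqrt q+4\sqrt{dL}\big)\tag{3}
$$
for all $T\subset[K]\setminus S$ with $1\le|T|\le d$. The *subset selector* chooses one acceptable set for each $j$, using each covariate group at most $3d$ times. It does so by solving and rounding a linear program, as described in the proof.

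**Theorem 4.** *Under Assumption 1, the subset selector runs in time polynomial in $n,p,q,J$ and $K^d$. For every $B\in\mathcal B_d$, with probability at least $1-2/(KJ)$,*
$$
\|\hat B^{\hat\Gamma}-B\|^2\le\frac{C\sigma^2}{n\kappa}\Big(d(p+q)+d^2\sqrt{(p+L)(q/d+L)}\Big).
$$

The expression in parentheses equals $\psi_d$ when $p\le q$. It is also of order $\psi_d$ whenever $\min(p,q)\ge dL$.

## 4 Limits of local methods

The bound in Theorem 3 stops improving at $m=d$. In this section we show that larger sets of blocks, of any shape, do not help in the range of Assumption 3.

### 4.1 A hard example

We also consider a second class of methods. A scalar or matrix statistic has **order $m$** if it is a finite sum $\sum_Tg_T$ with the following properties. Each $g_T$ is square integrable under $\mathbb P_0$ and is determined by $\omega$ and the blocks of $Z$ in $T$. Each set $T$ satisfies $|T\cap\Gamma|\le m$ for all $\Gamma\in\mathcal G_d$.

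Polynomials of degree at most $m$ in the entries of $Y$ have order $m$. Under Assumption 2, the lasso and the sparse group lasso over blocks, with fixed tuning parameters, have order $1$. Any square integrable estimator that fits the response groups separately has order $d$. This includes the NBS followed by the lasso, for any fixed tuning parameters.

**Theorem 5.** *Under Assumptions 2 and 3, there is a prior $\Pi$ on $\mathcal B_d$ under which, almost surely,*
$$\|B\|^2\ge\Delta^2:=\frac{\epsilon^3}{4096}\cdot\frac{\sigma^2d^2\phi_m}{n},$$
*and for which the following hold.*

*(i) Every $m$-local selector satisfies*
$$\mathbb P_\Pi(\hat\Gamma\ne\emptyset)\le\mathbb P_0(\hat\Gamma\ne\emptyset)+CH^{-\epsilon/32}.$$

*(ii) Every scalar statistic $g$ of order $m$ satisfies*
$$|\mathbb E_\Pi g-\mathbb E_0g|\le CH^{-\epsilon/16}\sqrt{\operatorname{Var}_0g}.$$

*(iii) Every estimator $\hat B$ of order $m$ satisfies*
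$$\max\big\{\mathbb E_0\|\hat B\|^2,\ \mathbb E_\Pi\|\hat B-B\|^2\big\}\ge\Delta^2/4.$$

**Remark 3.** The prior follows Example 2. It sets $\Theta_{kj}=\theta u_kv_j^{\mathsf T}$ on the edges of a hidden random graph of degree at most $d$, with one random unit vector per group. The whole graph has spectral radius of order $d$, so $\|\Theta\|$ is of order $\theta d$. Its subgraphs with at most $m$ edges have spectral radius only $O(\sqrt{\min(m,d)})$. For large blocks, this lets $\theta^2$ be of order $\sqrt{pq/\min(m,d)}$ while all small sets of blocks remain inconspicuous. This is the origin of the exponent $3/2$.

### 4.2 Consequences for block selectors

**Corollary 6.** *Suppose that Assumptions 2 and 3 hold. Let $\hat\Gamma$ be an $m$-local selector of level $1/2$, and let $\hat B$ be any estimator supported on $\hat\Gamma$. Then*
$$\sup_{B\in\mathcal B_d}\mathbb P_B\big(\|\hat B-B\|^2\ge c\sigma^2\psi_m/n\big)\ge1/3.$$
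*The star selector with a least squares refit attains this rate.*

**Remark 4.** The range of $m$ is nearly the largest possible when $d=H^{o(1)}$. Under Assumption 2, the global selector returns a non-empty set exactly when $\|\hat B^{\Gamma'}\|>2\tau$ for some $\Gamma'\in\mathcal G_d$. It is therefore $dH$-local. It has level $1/(KJ)$ and attains $\psi_*$.

**Remark 5.** Direct calculation gives
$$
\frac{\psi_d}{\psi_*}\asymp1+\sqrt{\frac{d\min(p,q)}{\max(p,q)+dL}}.
$$
This ratio is bounded if either kind of group has size $O(L)$, and it is of order $\sqrt d$ for large square blocks. Liang and Yang (2024) distinguish a blocking effect from the usual grouping effect. The ratio gives a precise sense in which the two differ.

The NBS statistic is a multiple of $\|Y_j-P_{\{k\}}Y_j\|_{\mathrm F}^2/\|P_{\{k\}}Y_j\|_{\mathrm F}^2$. Under Assumption 2, and with $Y$ used as given in (1), it is a function of $\omega$ and the array $(\|Z_{kj}\|_{\mathrm F})$. So is any threshold computed from these statistics. Such selectors obey a further lower bound, whether or not they are local.

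**Proposition 7.** *Suppose that Assumptions 2 and 3 hold with $m=1$. Let $\hat\Gamma$ be any function of $\omega$ and $(\|Z_{kj}\|_{\mathrm F})_{k,j}$. Then some $B\in\mathcal B_d$ satisfies*
$$
\|B\|^2\ge \frac{c\sigma^2d^2\sqrt{L(pq+L)}}{n},\qquad
\mathbb P_B(\hat\Gamma\neq\emptyset)\le\mathbb P_0(\hat\Gamma\ne\emptyset)+CH^{-\epsilon/16}.
$$

## 5 Conclusion

Under our assumptions, selecting large blocks one at a time loses a factor $d$ in squared spectral error. Examining stars reduces the loss to $\sqrt d$. No local selector of level $1/2$ reduces it further in the range of Assumption 3, although a global search removes it.

Our lower bounds are unconditional for the stated classes of methods. Theorem 5(ii) also suggests that the remaining gap is computational, but it does not prove this for all polynomial-time algorithms. See Chen and Li (2026b) on the limits of such evidence. A reduction from a standard hard problem remains open, as do the rates for unequal group sizes and unknown error covariance.

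## Appendix: Proofs

We use the following standard facts.

* A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$ and is sub-Gaussian about its mean with variance proxy $1$ (Boucheron, Lugosi and Massart, 2013).
* If two centered Gaussian processes satisfy $\mathbb E(U_s-U_t)^2\le\mathbb E(V_s-V_t)^2$ for all $s,t$, then $\mathbb E\sup U\le\mathbb E\sup V$ (the Sudakov–Fernique inequality). In particular, an $a\times b$ standard Gaussian matrix has expected norm at most $\sqrt a+\sqrt b$ (Davidson and Szarek, 2001).
* Translating a symmetric convex set cannot increase its centered Gaussian measure (Anderson, 1955).
* For $r\ge2$, the Gaussian noise operator with correlation $(r-1)^{-1/2}$ is a contraction from $L^2$ to $L^r$ (Nelson, 1973).

We also use an elementary inequality. Suppose that each block row of $R$ has at most $D$ non-zero blocks. Let $R_j$ be its $j$th block column, supported on the groups $S_j$. For a unit vector $u$, we have $\|u^{\mathsf T}R\|^2\le\sum_j\|R_j\|^2\|u_{S_j}\|^2$ and $\sum_j\|u_{S_j}\|^2\le D$. Hence
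$$\|R\|^2\le D\max_j\|R_j\|^2.\tag{4}$$

### Auxiliary lemmas

**Lemma A.** *Let $G$ be an $a\times b$ standard Gaussian matrix, $A$ a fixed $a\times b$ matrix, and $x>0$. Then $\mathbb P(\|G\|>\sqrt a+\sqrt b+x)\le e^{-x^2/2}$. If $\|A\|^2>11\sqrt{(a+x^2)(b+x^2)}$, then $\mathbb P(\|A+G\|\le\sqrt a+\sqrt b+x)\le e^{-x^2/2}$.*

*Proof.* The first claim follows from the facts above. For the second, assume $a\ge b$ and let $v$ be a leading right singular vector of $A$. The variable $\|(A+G)v\|$ has second moment $a+\|A\|^2$ and variance at most $1$. It therefore exceeds $\sqrt{a+\|A\|^2-1}-x$, except with probability $e^{-x^2/2}$. It suffices that
$$\|A\|^2>1+2\sqrt a(\sqrt b+2x)+(\sqrt b+2x)^2.$$
This holds because $(\sqrt b+2x)^2\le5(b+x^2)$ and $1+2\sqrt5+5<11$. ∎

Under Assumption 3, define
$$
N=\Big\lceil \frac{H^{1-\epsilon/2}}{d^4}\Big\rceil,\quad
t_0=\frac{N}{d^2H^{\epsilon/4}},\quad
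\rho=\frac{ed}{\sqrt{NH}},\quad
M=H^{\epsilon/8},\quad
\eta=\frac{H^2}{KJ}\le1.
$$
The assumption gives
$$
N^2\ge H,\qquad Nd\le H,\qquad md^2H^{\epsilon/4}\le t_0\le N,\qquad Nd\rho\le4H^{-\epsilon/4}.\tag{5}
$$

Choose uniformly random $N$-element sets $\mathcal K\subset[K]$ and $\mathcal J\subset[J]$. Let $\Gamma$ be the union of $d$ independent uniform perfect matchings between them, conditioned on the following two events:

(a) $|\Gamma|\ge Nd/2$;

(b) every set of $t\le2t_0$ vertices spans at most $2t$ edges.

Then $\Gamma\in\mathcal G_d$. For a fixed pattern $F$, put $\pi_F=\mathbb P(F\subset\Gamma)$.

**Lemma B.** *The conditioning event has probability at least $1/2$. Moreover,*
$$
\pi_F\le2\eta\rho^{|F|}\quad(1\le|F|\le t_0),\qquad
\sum_{F\ne\emptyset}\pi_F^2M^{|F|}\le C\eta H^{-\epsilon/8}.
$$

*Proof.* First consider the graph before conditioning, with $\mathcal K$ and $\mathcal J$ fixed. One matching contains $i$ given edges with probability at most $(e/N)^i$, since $N!/(N-i)!\ge(N/e)^i$. Assigning edges to matchings shows that the union contains $f$ given edges with probability at most $(ed/N)^f$.

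Two matchings share one edge on average. By Markov's inequality, (a) fails with probability at most $d/N$. Event (b) fails with probability at most
$$
\sum_{1\le t\le2t_0}\binom{2N}{t}\binom{t^2}{2t}\Big(\frac{ed}N\Big)^{2t}
\le\sum_{1\le t\le2t_0}\Big(\frac{e^5td^2}{2N}\Big)^t
\le\sum_{t\ge1}\big(e^5H^{-\epsilon/4}\big)^t.
$$
Both bounds tend to zero as $H$ grows, which proves the first claim.

Let $F$ have $f\ge1$ edges and $v$ vertices. It has a vertex on each side, so all its vertices are chosen with probability at most $\eta(N/H)^v$. After conditioning,
$$\pi_F\le2\eta(N/H)^v(ed/N)^f.$$
If $f\le t_0$ and $\pi_F>0$, then (b) gives $v\ge f/2$, and so $\pi_F\le2\eta\rho^f$.

The sum in the lemma equals $\mathbb E\sum_{\emptyset\ne F\subset\Gamma}\pi_FM^{|F|}$. Since $|\Gamma|\le Nd$, it is at most
$$
2\eta\sum_{1\le f\le t_0}(Nd\rho M)^f+2\eta\sum_{f>t_0}\Big(\frac{e^2d^2M}{f}\Big)^f.
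$$
By (5), the base of every term is at most $e^2H^{-\epsilon/8}$. ∎

Given $\theta>0$ and unit vectors $u_k\in\mathbb R^p$ and $v_j\in\mathbb R^q$, define
$$\Theta_{kj}=\theta u_kv_j^{\mathsf T}\,\mathbf 1\{(k,j)\in\Gamma\}.\tag{6}$$
Let $\bar u=N^{-1/2}(u_k\mathbf 1\{k\in\mathcal K\})_k$ and $\bar v=N^{-1/2}(v_j\mathbf 1\{j\in\mathcal J\})_j$. These are unit vectors, so (a) gives
$$\|\Theta\|\ge\bar u^{\mathsf T}\Theta\bar v=\theta|\Gamma|/N\ge\theta d/2.\tag{7}$$

**Lemma C.** *Let the variables $a_k$ and $b_j$ be independent, with each $a_k$ an average of $p$ independent random signs and each $b_j$ an average of $q$. Put $c_1=\epsilon^2/32$. If $\pi_F>0$, $|F|\le m$ and $0\le\lambda\le c_1\phi_m$, then*
$$\mathbb E\exp\Big(\lambda\sum_{(k,j)\in F}a_kb_j\Big)\le M^{|F|}.$$

*Proof.* Put $f=|F|$ and $\mu=\min(m,d)$. By symmetry, assume $p\ge q$. The variables $a_k$ and $b_j$ lie in $[-1,1]$ and are sub-Gaussian with variance proxies $1/p$ and $1/q$. In particular, $\mathbb Ee^{qb_j^2/4}\le\sqrt2$.

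By (b), every non-empty subgraph of $F$ has a vertex of degree at most $4$. Remove such vertices one at a time, assigning to each its remaining edges. This partitions $F$ into $F_1$, in which covariate vertices have degree at most $4$, and $F_2$, in which response vertices have degree at most $4$. All degrees in $F$ are at most $\mu$. Hence the biadjacency matrix of each $F_i$ has norm at most $2\sqrt\mu$, and that of $F$ satisfies $\|A_F\|\le4\sqrt\mu$.

*Case 1: $p\ge\mu L$.* Here $\phi_m^2\le2(q+L)p/\mu$. Let $b$ collect the at most $f$ variables $b_j$ that occur in $F$. Integrating over the $a_k$ bounds the expectation by
$$
\mathbb E\exp\Big(\frac{\lambda^2\|A_Fb\|^2}{2p}\Big)
\le\mathbb E\exp\big(16c_1^2(q+L)\|b\|^2\big)
\le\big(\sqrt2\,e^{16c_1^2L}\big)^f.
$$

*Case 2: $p<\mu L$ and $q\le L$.* Here $\phi_m\le2L$, so the expectation is at most $e^{\lambda f}\le e^{2c_1Lf}$.

*Case 3: $p<\mu L$ and $q>L$.* Here $\phi_m^2\le4qL$. Integrating over the side of $F_i$ whose degrees are at most $4$ gives
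$$\mathbb E\exp\Big(2\lambda\sum_{F_i}a_kb_j\Big)\le\exp\big(8\lambda^2|F_i|/q\big).$$
By the Cauchy–Schwarz inequality, the expectation for $F$ is at most $e^{4\lambda^2f/q}\le e^{16c_1^2Lf}$.

In every case the bound is at most $(\sqrt2e^{2c_1L})^f$. Since $L\le\epsilon^{-1}\log H$, we have $\sqrt2e^{2c_1L}\le\sqrt2H^{\epsilon/16}\le M$. ∎

### Proof of Proposition 1

Rescale so that $\sigma=1$ and $n\kappa=1$, and put $D=3d$. Write unit vectors $u\in\mathbb R^{Kp}$ and $v\in\mathbb R^{Jq}$ in block form as $u_k=a_k\hat u_k$ and $v_j=b_j\hat v_j$, where $a_k,b_j\ge0$ and $\hat u_k,\hat v_j$ are unit vectors. For $\Gamma\in\mathcal G_D$, set $S_j=\{k:(k,j)\in\Gamma\}$ and
$$
w_{kj}=a_kb_j\mathbf 1\{(k,j)\in\Gamma\},\qquad
\alpha_k=\Big(\sum_jw_{kj}^2\Big)^{1/2},\qquad
\beta_j=\Big(\sum_kw_{kj}^2\Big)^{1/2}.
$$
The degree bound and the Cauchy–Schwarz inequality give
$$
\sum_{k,j}w_{kj}\le D,\qquad\sum_k\alpha_k\le\sqrt D,\qquad\sum_j\beta_j\le\sqrt D.\tag{8}
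$$

We must bound the supremum over $(\Gamma,u,v)$ of
$$
U=u^{\mathsf T}(\hat B^\Gamma-\mathbb E\hat B^\Gamma)v=\sum_j\langle G_j,E_j\rangle,\qquad
G_j=X_{S_j}(X_{S_j}^{\mathsf T}X_{S_j})^{-1}u_{S_j}v_j^{\mathsf T}.
$$
By Assumption 1, $X_S(X_S^{\mathsf T}X_S)^{-1}$ has norm at most $1$, so $\|G_j\|_{\mathrm F}\le\beta_j$. We compare $U$ with
$$
V=\sum_{k,j}w_{kj}\xi_{kj}+\sum_k\alpha_k\langle\hat u_k,g_k\rangle+\sum_j\beta_j\langle\hat v_j,h_j\rangle+\sqrt2\sum_j\beta_j\zeta_{j,S_j}.
$$
Here $\xi_{kj}$, $g_k$, $h_j$ and $\zeta_{j,S}$ are independent standard Gaussian variables or vectors, except that $\zeta_{j,\emptyset}=0$.

Take two indices, and mark the second by primes. If $S_j\ne S_j'$, then $\|G_j-G_j'\|_{\mathrm F}^2\le2\beta_j^2+2\beta_j'^2$. This is the increment variance of the $j$th term in the last sum of $V$. If $S_j=S_j'$, then
$$
\|G_j-G_j'\|_{\mathrm F}^2\le\sum_k\Big[(w_{kj}-w_{kj}')^2+2w_{kj}w_{kj}'(1-x_ky_j)\Big],
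$$
where $x_k=\langle\hat u_k,\hat u_k'\rangle$ and $y_j=\langle\hat v_j,\hat v_j'\rangle$. Now $1-x_ky_j\le(1-x_k)+(1-y_j)$. Also
$$
2(1-x_k)\sum_jw_{kj}w_{kj}'\le2(1-x_k)\alpha_k\alpha_k'\le\|\alpha_k\hat u_k-\alpha_k'\hat u_k'\|^2,
$$
and the analogous bound holds for $y_j$. The increments of $V$ therefore dominate those of $U$.

There are at most $JK^D$ non-zero variables $\zeta_{j,S}$. The Sudakov–Fernique inequality, (8), and the maximal inequality for sub-Gaussian variables give
$$
\mathbb E\sup U\le D\sqrt{3L}+\sqrt D\big(\sqrt p+\sqrt q+2\sqrt L\big)+2D\sqrt L.
$$
Since $\sum_j\beta_j^2\le1$, the supremum is a $1$-Lipschitz function of $E$. It exceeds its mean by $\sqrt{2L}$ with probability at most $e^{-L}$. For $D\ge3$, the terms involving $L$ add up to at most $6D\sqrt L$. ∎

### Proof of Theorem 2

(i) Let $\Gamma_*$ be the true pattern, and work on the event of Proposition 1. If $\Gamma\in\mathcal G_{2d}$ contains $\Gamma_*$, then $\mathbb E\hat B^\Gamma=B$. Hence $\Gamma_*$ is stable, and
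$$
\|\hat B^{\hat\Gamma}-B\|\le\|\hat B^{\hat\Gamma}-\hat B^{\hat\Gamma\cup\Gamma_*}\|+\|\hat B^{\hat\Gamma\cup\Gamma_*}-B\|\le3\tau.
$$

(ii) We work in (2) and treat the two terms of $\psi_*$ separately.

First, give independent $N(0,1)$ priors to the entries in a fixed $d\times d$ square of blocks, and set the other entries to zero. The posterior on this square is Gaussian with covariance $I/2$. By Anderson's inequality, the Bayes probability that $\|\hat\Theta-\Theta\|^2\ge t$ is at least $\mathbb P(\|G\|^2\ge2t)$, where $G$ is a $dp\times dq$ standard Gaussian matrix. The variable $\|G\|^2$ dominates a $\chi^2_\nu$ variable with $\nu=d\max(p,q)$, whose median is at least $\nu/3$. The probability is thus at least $1/2$ for $t=\nu/6$.

Second, use (6) with fixed unit vectors and $\theta^2=\log M\ge\epsilon^2L/8$. Let $\Gamma'$ be an independent copy of $\Gamma$. By Lemma B, the $\chi^2$ divergence of the mixture from $\mathbb P_0$ is
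$$
\mathbb EM^{|\Gamma\cap\Gamma'|}-1=\sum_{F\ne\emptyset}\pi_F^2(M-1)^{|F|}\le CH^{-\epsilon/8}.
$$
The total variation distance is therefore at most $1/3$. Either $\|\hat\Theta\|\ge\theta d/4$ with probability at least $1/3$ under $\mathbb P_0$, or $\|\hat\Theta\|<\theta d/4$ with probability at least $1/3$ under the mixture. By (7), the error is at least $\theta d/4$ in either case. ∎

### Proof of Theorem 3

Every heavy star meets $\hat\Gamma$. Thus $\hat\Gamma$ is non-empty exactly when a heavy star exists, and the selector is $m$-local. There are at most $e^{tL}$ stars of size $t$, which gives the running time.

Apply Lemma A to each star. Except with probability $\sum_{t\ge1}e^{tL-9tL/2}\le e^{-L}$, the following two statements hold. No star with $\Theta_T=0$ is significant. Every star of size $t$ that is not significant satisfies
$$
\|\Theta_T\|^2\le11\sqrt{(tp+9tL)(q+9tL)}\le99\sqrt{t\mu}\,\phi_m.\tag{9}
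$$
The first statement gives the level. We now work on this event and on that of Proposition 1.

A heavy star $S$ has fewer than $\lceil|S|/2\rceil$ zero blocks. The indicator of the true pattern is therefore feasible in Step 2, and $\hat\Gamma\in\mathcal G_{2d}$.

Let $S$ be a star disjoint from $\hat\Gamma$. None of its non-empty subsets is heavy. We can therefore remove from it a non-significant subset of size $\lceil|S|/2\rceil$, and repeat on the remainder. The pieces have sizes at most $\mu2^{-i}$, $i=0,1,\dots$. Squared spectral norms are subadditive under stacking, so (9) gives $\|\Theta_S\|^2\le C\mu\phi_m$.

Let $R$ be $\Theta$ with its selected blocks set to zero. The non-zero blocks of $R_j$ can be split into at most $2d/\mu$ stars disjoint from $\hat\Gamma$. Thus $\|R_j\|^2\le Cd\phi_m$, and (4) gives $\|R\|^2\le Cd^2\phi_m$. Finally,
$$\|\hat B^{\hat\Gamma}-B\|\le\tau+\sigma\|R\|/\sqrt n,$$
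and the result follows because $\phi_m\ge L$. ∎

### Proof of Theorem 4

The projection in (3) has rank $|T|p$, and there are at most $2e^{2dL}$ triples $(j,S,T)$. Apply Lemma A to each triple with $x=4\sqrt{dL}$. Except with probability $e^{-L}$, the true support $S_j^*$ is acceptable for every $j$, and every acceptable $S$ satisfies
$$
\|(I-P_S)XB_j\|^2\le C\sigma^2d\sqrt{(p+L)(q/d+L)}.\tag{10}
$$
To obtain (10), take $T=S_j^*\setminus S$. If this set is empty, the left side vanishes.

Introduce variables $y_{jS}\ge0$ for the acceptable pairs, and solve
$$
\sum_Sy_{jS}=1\quad(j\in[J]),\qquad\sum_j\sum_{S\ni k}y_{jS}\le d\quad(k\in[K]).
$$
On the event above, the true supports give a feasible point. If there is no feasible point, the selector returns the empty pattern. We call the second sum the *load* of $k$, and round by the method of Beck and Fiala (1981).

Suppose that $f>0$ variables are fractional. At most $f/2$ of the equations contain a fractional variable, since each such equation contains at least two. Fewer than $f/2$ loads contain more than $2d$ fractional variables, since each variable occurs in at most $d$ loads. Some non-zero direction in the fractional variables therefore preserves all these equations and loads. Move in that direction until a variable reaches $0$ or $1$, and repeat.

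A load stays fixed until it contains at most $2d$ fractional variables, and afterwards it grows by at most $2d$. The procedure thus chooses one acceptable set $\hat S_j$ for each $j$, and the resulting pattern $\hat\Gamma$ lies in $\mathcal G_{3d}$. All steps take time polynomial in $n,p,q,J$ and $K^d$.

Let $R=\mathbb E\hat B^\Gamma-B$, evaluated at $\Gamma=\hat\Gamma$. Its block column $R_j$ is supported on $\hat S_j\cup S_j^*$, and $XR_j=-(I-P_{\hat S_j})XB_j$. By Assumption 1, $\|R_j\|^2\le\|XR_j\|^2/(n\kappa)$. Each block row of $R$ has at most $4d$ non-zero blocks. Combining (4), (10) and Proposition 1 proves the theorem. ∎

### Proof of Theorem 5

Put $r=32/\epsilon$ and $\theta^2=c_1\phi_m/r$. For every $k$ and $j$, draw $u_k$ uniformly from $\{\pm p^{-1/2}\}^p$ and $v_j$ uniformly from $\{\pm q^{-1/2}\}^q$, independently of each other and of $(\mathcal K,\mathcal J,\Gamma)$. Define $\Pi$ by (6) and (2). The bound on $\|B\|$ follows from (7).

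Let
$$\ell_{kj}=\exp\big(\theta u_k^{\mathsf T}Z_{kj}v_j-\theta^2/2\big).$$
For an independent copy $(u',v')$, the overlaps $a_k=\langle u_k,u_k'\rangle$ and $b_j=\langle v_j,v_j'\rangle$ have the laws in Lemma C.

**Part (i).** Condition on $\omega$, and let $\mathcal A=\bigcup_T\mathcal A_T$. Fix an ordering of the sets $T$. For $z\in\mathcal A$, let $T(z)$ be the first set with $z\in\mathcal A_T$. For other $z$, put $T(z)=\emptyset$.

For a pattern $F$, obtain $Z^F$ from $W$ by adding $\theta u_kv_j^{\mathsf T}$ to each block in $F$. Then $Z^\emptyset$ has the null law and $Z^\Gamma$ has the mixture law.

Suppose that $Z^\Gamma\in\mathcal A$ and $Z^\emptyset\notin\mathcal A$. Choose a smallest $F\subset\Gamma$ with $Z^F\in\mathcal A$, and put $T=T(Z^F)$. The array $Z^{F\cap T}$ agrees with $Z^F$ on $T$, so it also lies in $\mathcal A$. Minimality forces $F\subset T$, and in particular $1\le|F|\le m$. For fixed $F$, the array $Z^F$ is independent of $\Gamma$. Hence
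$$
\mathbb P_\Pi(\mathcal A)-\mathbb P_0(\mathcal A)\le\sum_{1\le|F|\le m}\pi_F\,\mathbb P\big(F\subset T(Z^F)\big).\tag{11}
$$

The density of $Z^F$ with respect to $\mathbb P_0$ is $D_{F,\theta}=\mathbb E_{u,v}\prod_F\ell_{kj}$. The noise operator with correlation $s$ maps $D_{F,\theta}$ to $D_{F,s\theta}$. Nelson's inequality and Lemma C give
$$
\|D_{F,\theta}\|_{L^r}\le\|D_{F,\sqrt{r-1}\,\theta}\|_{L^2}
=\Big(\mathbb Ee^{(r-1)\theta^2\sum_Fa_kb_j}\Big)^{1/2}\le M^{|F|/2}.
$$
Put $x_F=\mathbb P_0(F\subset T(Z))$. By Hölder's inequality, the probability on the right of (11) is at most $M^{|F|/2}x_F^{1-1/r}$.

Fix $f\le m$. Since $|\Gamma|\le H$ and $|T(Z)|\le m$, Lemma B and (5) give
$$
\sum_{|F|=f}\pi_F\le H^f,\qquad
\sum_{|F|=f}\pi_Fx_F\le2(m\rho)^f\le2\big(4H^{-\epsilon/4}\big)^f.
$$
Apply Hölder's inequality again, with weights $\pi_F$, and use $1-1/r\ge1/2$. The terms of (11) with $|F|=f$ sum to at most
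$$
2M^{f/2}H^{f/r}\big(4H^{-\epsilon/4}\big)^{f/2}=2\big(2H^{-\epsilon/32}\big)^f.
$$
Summing over $f$ and averaging over $\omega$ proves (i).

**Part (ii).** Expanding $\prod_\Gamma\{1+(\ell_{kj}-1)\}$ gives
$$
\frac{d\mathbb P_\Pi}{d\mathbb P_0}=\sum_F\Lambda_F,\qquad\Lambda_F=\pi_F\,\mathbb E_{u,v}\prod_F(\ell_{kj}-1).
$$
Under $\mathbb P_0$, integrating $\Lambda_F$ over any one block in $F$ gives zero. The $\Lambda_F$ are therefore mutually orthogonal, and $\Lambda_F$ is orthogonal to $g_T$ unless $F\subset T$. If $F\subset T$ and $\pi_F>0$, then $F\in\mathcal G_d$, and so $|F|\le m$. For such $F$,
$$
\mathbb E_0\Lambda_F^2=\pi_F^2\,\mathbb E\prod_F\big(e^{\theta^2a_kb_j}-1\big)\le\pi_F^2\,\mathbb E\prod_Fe^{\theta^2a_kb_j}\le\pi_F^2M^{|F|}.
$$
The first inequality holds term by term in the power series, because all mixed moments of the overlaps are non-negative. The Cauchy–Schwarz inequality and Lemma B now give (ii).

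**Part (iii).** Put $\hat\Theta=\sqrt n\hat B/\sigma$. The same expansion gives
$$
\mathbb E_\Pi\big[\bar u^{\mathsf T}\hat\Theta\bar v\big]=\sum_F\mathbb E_0\langle\hat\Theta,\Psi_F\rangle,\qquad
\Psi_F=\frac{\pi_F}{N}\,\mathbb E_{u,v}\Big[u_Fv_F^{\mathsf T}\prod_F(\ell_{kj}-1)\Big].
$$
Here $u_F$ and $v_F$ retain the vectors at the vertices of $F$ and are zero elsewhere. The other vectors drop out because they are centered and independent of the product. In particular, $\Psi_\emptyset=0$. As in Part (ii), the $\Psi_F$ are orthogonal and only those with $|F|\le m$ contribute.

Let $f=|F|\le m$, and let the sums over $k$ and $j$ below run over the vertices of $F$. Non-negativity of the mixed moments, the Cauchy–Schwarz inequality, and Lemma C with $\lambda=2\theta^2$ give
$$
\mathbb E_0\|\Psi_F\|_{\mathrm F}^2
\le\frac{\pi_F^2}{N^2}\,\mathbb E\Big[\Big(\sum_ka_k\Big)\Big(\sum_jb_j\Big)e^{\theta^2\sum_Fa_kb_j}\Big]
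\le\frac{\pi_F^2\,fM^{f/2}}{N^2\sqrt{pq}}
\le\frac{\pi_F^2M^f}{N^2\sqrt{pq}}.
$$
The rank of $\hat\Theta$ is at most $\sqrt{KJpq}$, so $\|\hat\Theta\|_{\mathrm F}^2\le\sqrt{KJpq}\,\|\hat\Theta\|^2$. Also $\eta\sqrt{KJ}\le H\le N^2$. By the Cauchy–Schwarz inequality and Lemma B,
$$
\big(\mathbb E_\Pi[\bar u^{\mathsf T}\hat\Theta\bar v]\big)^2
\le C\,\frac{\eta\sqrt{KJ}}{N^2}\,H^{-\epsilon/8}\,\mathbb E_0\|\hat\Theta\|^2
\le CH^{-\epsilon/8}\,\mathbb E_0\|\hat\Theta\|^2.
$$

Put $\delta=\theta d/2=\sqrt n\Delta/\sigma$. If $\mathbb E_0\|\hat\Theta\|^2>\delta^2$, there is nothing to prove. Otherwise the last display gives $\mathbb E_\Pi[\bar u^{\mathsf T}\hat\Theta\bar v]\le\delta/2$. By (7), $\mathbb E_\Pi\|\hat\Theta-\Theta\|\ge\delta/2$, and Jensen's inequality completes the proof. ∎

### Proof of Corollary 6

By Theorem 5(i), $\mathbb P_\Pi(\hat\Gamma=\emptyset)\ge1/3$. On this event $\hat B=0$, and the squared error is at least $\Delta^2$. This gives the term $d^2\phi_m$. Theorem 2(ii) gives the term $d(p+q)$, and Theorem 3 gives the upper bound. ∎

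### Proof of Proposition 7

Put $\theta^2=c_1\sqrt{L(pq+L)}$. Draw $\Gamma$ as in Lemma B, and fill the blocks of $\Theta$ in $\Gamma$ with independent entries $\pm\theta/\sqrt{pq}$. The $\chi^2$ divergence of this mixture from $\mathbb P_0$ is $\mathbb E\nu^{|\Gamma\cap\Gamma'|}-1$, where
$$
\nu=\cosh\Big(\frac{\theta^2}{pq}\Big)^{pq}\le\exp\Big(\min\Big\{\theta^2,\frac{\theta^4}{2pq}\Big\}\Big)\le e^{2c_1L}\le M.
$$
As in the proof of Theorem 2, this divergence is at most $CH^{-\epsilon/8}$. The total variation distance is thus at most $CH^{-\epsilon/16}$.

The law of the array $(\|Z_{kj}\|_{\mathrm F})$ depends on $\Theta$ only through $(\|\Theta_{kj}\|_{\mathrm F})$. It is therefore unchanged if we replace this prior by (6) with fixed unit vectors. Some realization of $\Gamma$ then satisfies the stated probability bound, and (7) gives the bound on $\|B\|$. ∎
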